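\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor,framed}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\definecolor{shadecolor}{RGB}{240,245,250}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}

\title{\bfseries One spare direction makes collision avoidance convex for two robots and for two-team fleets with actuator limits}
\author{Claude}
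\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collision avoidance makes trajectory optimization nonconvex. The recent global
characterization of optimal two-robot motion assumes unlimited actuators and a
squared-acceleration cost. We prove that the problem with actuator limits is
equivalent to a convex problem under two geometric hypotheses: there is an
unobstructed direction along which no robot has to move, and every constrained
pair joins two teams that are ordered along this direction. The result allows
any number of robots, individual Euclidean bounds on speed and acceleration,
and minimum time as well as minimum effort. For integrators of order $k$, it
allows bounds on the derivatives of orders $k-1$ and $k$. Two spherical robots
moving from rest to rest in free three-dimensional space satisfy both
hypotheses for all endpoints. So do two streams of robots that cross at a
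common altitude in separated corridors. Under the same hypotheses we obtain a
global optimality certificate and, for double integrators with piecewise
constant acceleration, an exact semidefinite program. If the teams have a
positive offset, sequential convex programming from a strictly separated,
correctly layered start reaches the globally optimal cost at rate $O(1/n)$.
The equivalence can fail without a spare direction, and for every
nonbipartite constraint graph it fails for some endpoints.
\end{abstract}

\section{Introduction}

In trajectory planning for robot teams, linear dynamics, actuator limits, and
flight corridors are convex constraints, whereas separation between robots is
not. Sequential convex programming (SCP) linearizes the separation constraints
around a current guess \cite{augugliaro}, and biconvex methods apply the same
idea to minimum time \cite{werner}. Their guarantees concern descent and local
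stationarity \cite{lipp,werner}. Convergence to the global optimum has been
obtained by starting from the best point of a fine grid of trajectories
\cite{amiri}. Some restriction on the problem is to be expected: in the plane,
scheduling two perpendicular streams of speed-limited vehicles is already
NP-complete \cite{dasler}.

Semidefinite relaxations give lower bounds on the optimal cost
\cite{frazzoli}. Graesdal, Amice, Parrilo, and Tedrake \cite{graesdal}
interpret such a relaxation as motion planning with additional spatial
dimensions. It yields the true optimum when its solution needs none of them.
Conditions that guarantee exactness in advance are known for certain
nonconvex control constraints \cite{acikmese} and for quadratic programs whose
coefficients have suitable signs \cite{kim,sojoudi}.

The closest result is due to Kamm, Terpin, and D'Andrea \cite{kamm}, who
characterize the rest-to-rest motion of two robots with minimum squared
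acceleration. Their transverse comparison replaces the part of the relative
trajectory orthogonal to the endpoint segment by a nonnegative scalar function
of no greater cost. This comparison and their optimality certificate rest on
the positivity of a Green kernel. They ask for extensions to pointwise bounds
and to other dynamics, and their fleet planner \cite{kammfleet} already
operates with acceleration constraints. Pointwise bounds raise two
difficulties. Individual limits couple the barycenter to the relative motion,
and an inequality between integrals does not control the acceleration at a
given time.

We show that the transverse comparison can be made pointwise and for one robot
at a time. Every vector-valued excursion is dominated by a scalar excursion
that uses no more speed and no more acceleration at any instant. One team can
therefore convert all its motion in additional dimensions into a climb, and
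the other team into a descent.

\begin{shaded*}
\noindent\textbf{Contributions.}
We consider robots with an unobstructed spare direction, separation
constraints between two ordered teams, and costs and limits that are convex
and nondecreasing in the squared norms of the two highest derivatives
(Section~\ref{sec:setup}).
We construct the pointwise envelope for every order
(Theorem~\ref{thm:envelope}) and deduce that the planning problem is
equivalent to a convex one (Theorem~\ref{thm:main}). This covers all
rest-to-rest minimum-time problems for two spherical robots in free
three-dimensional space with Euclidean speed and acceleration limits
(Corollary~\ref{cor:two}).
We prove that a stationary trajectory is globally optimal if the teams have
the correct strict order at its contacts (Theorem~\ref{thm:certificate}).
We give two classes of arbitrarily large fleets for which avoidance between
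all pairs is covered, and examples showing that neither the spare direction
nor the two-team structure can be dropped (Section~\ref{sec:fleets}).
Finally, we give an exact semidefinite program for the discretized double
integrator and conditions under which SCP converges to the global optimum
(Section~\ref{sec:numerics}).
\end{shaded*}

\section{Results}

We call the spare direction \emph{vertical} and its orthogonal complement
\emph{horizontal}; these words need not refer to gravity. Allowing additional
spatial dimensions turns the planning problem into a convex one. The main
result is that any motion in those dimensions can be folded onto the vertical
axis without raising the cost, violating a limit, or reducing a constrained
distance.

\subsection{Problem formulation}
\label{sec:setup}

Fix $T>0$ and an order $k\geq1$. Let $\mathcal H$ be the space of scalar
functions in $H^k((0,T))$ whose derivatives of order less than $k$ vanish at
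both endpoints. Vector norms are Euclidean. Given real numbers
$c_1=0,c_2,\ldots,c_k$, define
\[
  D_0=\mathrm{id},\qquad
  D_\ell=\Bigl(\frac{\dd}{\dd t}+c_\ell\Bigr)D_{\ell-1},
  \quad 1\leq\ell\leq k.
\]
The control of a robot with position $x_i$ is $D_kx_i$. For $c=0$ the orders
$k=2,3,4$ give acceleration, jerk, and snap. Nonzero coefficients model linear
drag and actuator lag.

\subsubsection{Fleet model}

There are $N$ robots in $\R^d$, $d\geq2$. Let $\mathcal X$ be the affine space
of trajectories $x=(x_1,\ldots,x_N)$, $x_i\in H^k((0,T);\R^d)$, whose
derivatives of order less than $k$ take prescribed values at $0$ and $T$.
Given a set $\mathcal E$ of pairs and distances $R_{ij}>0$, the problem is
\begin{equation}
  \min_{x\in\mathcal X}J[x]
  \quad\text{s.t.}\quad
  \norm{x_i(t)-x_j(t)}\geq R_{ij},\quad (i,j)\in\mathcal E,\ t\in[0,T].
  \label{eq:problem}
\end{equation}
Its value is denoted by $J^*$. For a unit vector $e$, write $x_i=p_i+z_ie$
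with $p_i\perp e$. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(H1)] \emph{Spare direction.} The endpoint data give
  $z_i(0)=z_i(T)\eqqcolon\zeta_i$, and the other prescribed derivatives of
  $z_i$ are zero. The horizontal endpoint data are arbitrary.
\item[(H2)] \emph{Ordered teams.} There are signs $s_i\in\{1,-1\}$ such that
  every $(i,j)\in\mathcal E$ has $s_i=1$, $s_j=-1$, and $\zeta_i\geq\zeta_j$.
\item[(H3)] \emph{Cost and limits.} The functional $J$ has the form
  \[
    J[x]=\Phi\bigl[(p_i)_i,\ (\norm{D_{k-1}x_i(\cdot)}^2)_i,\
    (\norm{D_kx_i(\cdot)}^2)_i\bigr],
  \]
  where $\Phi$ takes values in $[0,\infty]$, is jointly convex, and is
  nondecreasing in its last two arguments for the pointwise order. For $k=1$
  the middle argument is absent.
\end{itemize}
The value $+\infty$ encodes constraints. A trajectory is \emph{feasible} if it
has finite cost and satisfies the separation constraints, and \emph{strictly
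separated} if these hold strictly on $[0,T]$. It is \emph{layered} if
$s_i(z_i-\zeta_i)\geq0$ for every $i$. We write
\[
  r_{ij}=x_i-x_j,\qquad Z_{ij}=z_i-z_j,\qquad
  \delta=\min_{(i,j)\in\mathcal E}(\zeta_i-\zeta_j)\geq0.
\]

Two objectives are of particular interest; we state them for $k\geq2$.
The \emph{effort} is
\begin{equation}
  J[x]=\frac12\sum_i\int_0^T\norm{D_kx_i}^2\dd t
  \quad\text{if }\norm{D_{k-1}x_i}\leq v_i,\
  \norm{D_kx_i}\leq a_i,\ p_i\in C_i,
  \label{eq:effort}
\end{equation}
and $+\infty$ otherwise. The limits $v_i,a_i\in[0,\infty]$ and the closed
convex horizontal corridors $C_i$ may depend on time.

For \emph{minimum time}, take $c=0$, endpoints at rest, constant positive
limits with $a_i<\infty$, and constant corridors, and normalize $T=1$.
The shortest duration $\mathsf T[x]$ in which a uniformly rescaled copy of $x$
respects the limits satisfies
\begin{equation}
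  \mathsf T[x]^{2k}=\max_i\operatorname*{ess\,sup}_t\,
  \max\Bigl\{\Bigl(\frac{\norm{x_i^{(k-1)}(t)}^2}{v_i^2}\Bigr)^{k/(k-1)},\
  \frac{\norm{x_i^{(k)}(t)}^2}{a_i^2}\Bigr\}.
  \label{eq:time}
\end{equation}
Thus $J=\mathsf T^{2k}$, set to $+\infty$ outside the corridors, satisfies
(H3). A power of the duration is used in the same way in \cite{werner}.

\begin{remark}[Scope]
Hypothesis (H3) excludes floors, ceilings, and separate bounds on the vertical
component of the control. For $k\geq3$ it also excludes bounds on the norms of
derivatives of order below $k-1$. Convex constraints on the horizontal motion
are unrestricted.
\end{remark}

\subsection{Convex characterization of optimal trajectories}

We first construct the envelope and use it to remove the additional
dimensions. We then derive the certificate, apply the results to fleets, and
turn to computation.

\subsubsection{The pointwise envelope}

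\begin{theorem}[Pointwise envelope]\label{thm:envelope}
For every $m\geq1$ and $Y\in\mathcal H^m$ there is $u\in\mathcal H$ such that,
almost everywhere on $[0,T]$,
\begin{equation}
  u\geq\norm Y,\qquad
  \abs{D_{k-1}u}\leq\norm{D_{k-1}Y},\qquad
  \abs{D_ku}\leq\norm{D_kY}.
  \label{eq:envelope}
\end{equation}
It is the greatest element of $\mathcal H$ satisfying the last two
inequalities. For $k\geq2$ it is first nondecreasing and then nonincreasing.
\end{theorem}

We call $u$ the \emph{envelope} of $Y$. For $k=1$ it equals $\norm Y$, and
\eqref{eq:envelope} is the convexity inequality for gradients
\cite[Theorem~7.8]{lieb}. For $k\geq2$ this choice fails, since the second
derivative of $\norm Y$ is not controlled by that of $Y$. With a single
constant bound on the $k$th derivative, the extremal function is the classical
perfect B-spline \cite{schoenberg}.

\subsubsection{Lossless convexification}

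A \emph{lifted trajectory} is a family $X_i=(x_i,y_i)$ with values in
$\R^d\times\R^m$, where $x\in\mathcal X$, $y_i\in\mathcal H^m$, and $m$ is any
finite number. Its cost $J[X]$ is defined by (H3) with $X_i$ in place of $x_i$
inside the norms. Let $\mathcal K$ be the set of all \emph{Gram data}
$(x,\Gamma)$ of lifted trajectories, where
$\Gamma_{ij}(s,t)=\inner{X_i(s),X_j(t)}$. Squared distances and the functions
$\norm{D_\ell X_i}^2$ are linear in $\Gamma$. Hence $J$ is a convex function of
the Gram data. The set $\mathcal K$ is convex as well
(Appendix~\ref{app:main}), so
\begin{equation}
  \min_{(x,\Gamma)\in\mathcal K}J
  \quad\text{s.t.}\quad
  (\Gamma_{ii}-2\Gamma_{ij}+\Gamma_{jj})(t,t)\geq R_{ij}^2,
  \quad(i,j)\in\mathcal E,\ t\in[0,T],
  \label{eq:relaxation}
\end{equation}
is a convex problem. It is the continuous-time fleet version of the relaxation
in \cite{graesdal}.

The \emph{fold} of $X$ is the trajectory
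\[
  \widetilde x_i=p_i+(\zeta_i+s_iu_i)e,
  \qquad u_i\text{ the envelope of }Y_i\coloneqq(z_i-\zeta_i,\,y_i).
\]

\begin{theorem}[Lossless convexification]\label{thm:main}
Assume \textup{(H1)--(H3)}. The fold of every lifted trajectory $X$ is a
layered element of $\mathcal X$ with the same horizontal motion, and
\[
  J[\widetilde x]\leq J[X],\qquad
  \norm{\widetilde x_i(t)-\widetilde x_j(t)}\geq\norm{X_i(t)-X_j(t)}
\]
for all $(i,j)\in\mathcal E$ and $t\in[0,T]$. Consequently,
\eqref{eq:problem} and the convex problem \eqref{eq:relaxation} have the same
value, and the fold of every minimizer of \eqref{eq:relaxation} is a global
minimizer of \eqref{eq:problem}.
\end{theorem}

For $k\geq2$, each robot in such a minimizer makes at most one vertical
excursion, however many robots it meets.

\begin{corollary}[Two robots]\label{cor:two}
Let two robots move from rest to rest in $\R^d$, $d\geq3$, without corridors.
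For arbitrary endpoints and individual limits, the minimum-effort problem
\eqref{eq:effort} and the minimum-time problem \eqref{eq:time} satisfy
\textup{(H1)--(H3)} and are equivalent to convex problems. The same holds for
$d=2$ if the two displacements are linearly dependent.
\end{corollary}

The last case includes a single robot passing a fixed disk. If the four
endpoints are not coplanar, then $e$ can be chosen with $\delta>0$.

\subsubsection{Global optimality certificate}

Call a feasible trajectory $x$ \emph{stationary} if there are finite
nonnegative measures $\mu_{ij}$, supported where $\norm{r_{ij}}=R_{ij}$, such
that $x$ minimizes the convex functional
\begin{equation}
  q\longmapsto J[q]-\sum_{(i,j)\in\mathcal E}
  \int_0^T\inner{r_{ij}(t),q_i(t)-q_j(t)}\dd\mu_{ij}(t)
  \label{eq:stationary}
\end{equation}
over $q\in\mathcal X$. These are the Karush--Kuhn--Tucker conditions, with the
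actuator limits retained in $J$.

\begin{theorem}[A certificate under actuator limits]\label{thm:certificate}
Assume \textup{(H1)--(H3)}. If $x$ is stationary and $Z_{ij}>0$ on
$\operatorname{supp}(\mu_{ij})$ for every $(i,j)\in\mathcal E$, then $x$ is a
global minimizer of \eqref{eq:problem}. If $\delta>0$ and a strictly separated
feasible trajectory exists, then a layered trajectory is globally optimal if
and only if it is stationary.
\end{theorem}

It thus suffices to check which robot is on top at each contact. The
comparison includes trajectories that pass in the opposite order or with a
different timing. This extends the optimality conclusion of the projection
certificate in \cite{kamm} to actuator limits, minimum time, and fleets.

\subsubsection{Fleets and the role of the hypotheses}
\label{sec:fleets}

Hypothesis (H2) imposes no separation within a team. In the following two
settings this loses nothing.

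\begin{corollary}[Avoidance between all pairs]\label{cor:fleets}
Assume \textup{(H1)--(H3)} with all $\zeta_i$ equal and all $R_{ij}=R$. Under
either condition below, \eqref{eq:problem} has the same minimizers as the
problem in which every pair of robots must keep distance $R$.
\begin{itemize}
\item[\textup{(a)}] The set $\mathcal E$ contains all pairs from different
  teams, and $J$ confines the robots to horizontal corridors that are at least
  $R$ apart within each team.
\item[\textup{(b)}] The robots move from rest to rest,
  $J=\frac12\sum_i\int_0^T\norm{\ddot x_i}^2\dd t$ with $k=2$, and the
  unconstrained minimizer $\bar x$ has
  $\norm{\bar x_i(t)-\bar x_j(t)}<5R$ only for pairs in $\mathcal E$ and times
  in $[T/4,3T/4]$.
\end{itemize}
\end{corollary}

Condition (a) covers an arbitrarily large grid of east--west and north--south
corridors, with actuator limits and either objective. In (b), the constant
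depends neither on $N$ nor on the number of encounters per robot.

\begin{proposition}[Failure without the hypotheses]\label{prop:sharp}
Let $d=k=2$ and $c=0$.
\begin{itemize}
\item[\textup{(a)}] For every nonbipartite graph $\mathcal E$ there are
  rest-to-rest data satisfying \textup{(H1)}, with all $\zeta_i=0$, for which
  the minimum effort without limits exceeds the value of
  \eqref{eq:relaxation}.
\item[\textup{(b)}] There is a rest-to-rest problem for two speed-limited
  robots, without a spare direction, that has a feasible lifted trajectory but
  no feasible trajectory.
\end{itemize}
\end{proposition}

For planar fleets at a common level, the relaxation is therefore exact for all
endpoint data if and only if the constraint graph is bipartite.

\subsubsection{Numerical recovery}
\label{sec:numerics}

\paragraph{An exact semidefinite program.}
Let $k=2$ and $c=0$, with constant limits and constant polyhedral corridors.
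As in \cite{augugliaro}, require the accelerations to be constant on each of
$n\geq2$ equal steps. Collect the velocities at the interior nodes in a matrix
$V\in\R^{d\times N(n-1)}$. Integration from the initial states expresses every
position, velocity, and acceleration, and every difference of these, as
$V\alpha+\beta$ with known vectors $\alpha,\beta$. Introduce a symmetric matrix
$G$ and make the substitution
\begin{equation}
  \norm{V\alpha+\beta}^2\ \longrightarrow\
  \alpha^{\mathsf T}G\alpha+2\beta^{\mathsf T}V\alpha+\norm\beta^2,
  \qquad
  \begin{pmatrix}I&V\\V^{\mathsf T}&G\end{pmatrix}\succeq0,
  \label{eq:sdp}
\end{equation}
in the effort, the acceleration limits, the speed limits at the nodes, the
separation constraints, and the terminal conditions
$\norm{x_i(T)-x_{i,T}}^2=0$. For minimum time, replace $a_i^2$ and $v_i^2$ by
$a_i^2\tau$ and $v_i^2\tau'$, impose $\tau'^2\leq\tau$, and minimize $\tau$.

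On each step, separation and corridor constraints state that polynomials of
degree at most four are nonnegative. These conditions have semidefinite
representations of fixed size \cite{powers}. The result is a semidefinite
program of size polynomial in $d$, $N$, $n$, and the number of corridor faces.

\begin{theorem}[Exactness after discretization]\label{thm:sdp}
Assume \textup{(H1)} and \textup{(H2)}. This program has the same value as
\eqref{eq:problem} restricted to piecewise constant accelerations on the given
grid, with all constraints imposed at all times. Every optimal solution yields
a global minimizer of the restricted problem through a factorization of
$G-V^{\mathsf T}V$ and formula~\eqref{eq:clip}.
\end{theorem}

\paragraph{Global convergence of SCP.}
The Gram data need not be formed. Algorithm~\ref{alg:scp} works with ordinary
trajectories and, for $\varepsilon=0$, uses the usual linearized separation
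constraints. For the effort \eqref{eq:effort} its folding step changes
nothing, so it is then plain SCP.

\begin{algorithm}[ht]
\caption{Sequential convex programming with folding}
\label{alg:scp}
\begin{algorithmic}[1]
\Require A layered, strictly separated, feasible $x^0$; a number
  $\varepsilon\in[0,1]$
\For{$n=0,1,2,\ldots$}
\State Minimize $J[q]$ over $q\in\mathcal X$ subject to, for all
  $(i,j)\in\mathcal E$ and all times,
\Statex \qquad\qquad
  $\inner{r^n_{ij},q_i-q_j}\geq R_{ij}\norm{r^n_{ij}}$, \quad and, if
  $\varepsilon>0$, \quad $\inner{e,q_i-q_j}\geq\sqrt\varepsilon\,Z^0_{ij}$
\State Let $x^{n+1}$ be the fold of a minimizer
\EndFor
\end{algorithmic}
\end{algorithm}

Suppose that $J$ is lower semicontinuous on $\mathcal X$ and has bounded
sublevel sets in $H^k$; both \eqref{eq:effort} and \eqref{eq:time} qualify.
Choose $\gamma>0$ with $\norm{r^0_{ij}}^2\geq R_{ij}^2+\gamma$ throughout. Let
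$M$ bound all constrained distances over the trajectories of cost at most
$J[x^0]$.

\begin{theorem}[Convergence to the global optimum]\label{thm:scp}
Under \textup{(H1)--(H3)} and these assumptions, the iterates of
Algorithm~\ref{alg:scp} exist and are feasible. Set $g_n=J[x^n]-J^*$.
\begin{itemize}
\item[\textup{(a)}] If $\delta>0$ and $\varepsilon=0$, then
  \[
    g_n\leq\frac{g_0}{1+\kappa n},\qquad
    \kappa=\frac{\gamma\delta^2}{120M^4}.
  \]
\item[\textup{(b)}] If $\delta\geq0$ and $Z^0_{ij}>0$ on $(0,T)$ for all
  $(i,j)\in\mathcal E$, there is $\kappa'>0$ such that
  $g_n\leq\bigl(\varepsilon+\exp(-\kappa'\varepsilon^2n)\bigr)g_0$ for every
  $\varepsilon\in(0,1]$.
\end{itemize}
\end{theorem}

The rate in (a) involves the fleet only through $\gamma$, $\delta$, and $M$.
For minimum time with strictly separated endpoints inside the corridors, a
suitable $x^0$ consists of straight horizontal motions and the heights
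$z_i=\zeta_i+s_iB\,t^k(1-t)^k$ with $B$ large.

\section{Discussion}

With a spare direction and two ordered teams, the nonconvexity of collision
avoidance disappears in Gram coordinates. This holds with individual actuator
limits, for minimum time, and for every integrator order within the scope of
(H3). For two robots moving from rest to rest in free three-dimensional space,
the geometric hypotheses always hold.

These results answer the question of \cite{kamm} about a global certificate
under Euclidean speed and acceleration bounds. They do not extend the
catalogue of eight contact families: we do not classify contacts under
actuator limits or for $k\geq3$. It also remains open whether exactness
survives simultaneous bounds on three or more derivatives. Finally,
Proposition~\ref{prop:sharp} shows that fleets with odd cycles of encounters
need a different argument.

\appendix
\section{Proofs}

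\noindent\textbf{Proof roadmap.}
\textbf{(i) Envelope.} Among scalar functions with the prescribed derivative
bounds, we maximize the integral. An exchange argument and a count of sign
changes show that the maximizer dominates every competitor.
\textbf{(ii) Folding.} Giving the envelopes opposite signs on the two teams
preserves separation.
\textbf{(iii) Descent.} Folding a segment of Gram data gives a path of
trajectories whose cost is at most the linear interpolation of the end costs
and which satisfies the linearized constraints up to second order. This proves
the certificate and the convergence rates.
\textbf{(iv) Discretization.} For double integrators, an explicit envelope
preserves the time grid.

\subsection{Additional notation}

A continuous function \emph{alternates at $m$ points} if it takes nonzero
values of alternating sign at $m$ increasing times. When one pair
$(i,j)\in\mathcal E$ is under discussion, we write $r,Z,R$ for
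$r_{ij},Z_{ij},R_{ij}$. Primes and superscripts on $r$ and $Z$ identify the
trajectory.

\subsection{Proofs for Section 2}

\subsubsection{Proof of Theorem~\ref{thm:envelope}}

\begin{proof}
For $k=1$ take $u=\norm Y$. Let $k\geq2$ and define
\[
  \mathcal W=\bigl\{w\in H^1((0,T)):\ \abs w\leq\norm{D_{k-1}Y},\
  \abs{\dot w+c_kw}\leq\norm{D_kY}\text{ a.e.}\bigr\},
\]
and $\mathcal U=\{y\in\mathcal H:D_{k-1}y\in\mathcal W\}$. The set
$\mathcal W$ contains zero and is convex, closed, and bounded in $H^1$, hence
weakly compact. Its elements vanish at $0$ and $T$.

\emph{An extremal function.}
Let $D^*=\prod_{\ell=1}^{k-1}(-\dd/\dd t+c_\ell)$. Choose a basis
$P_2,\ldots,P_k$ of $\ker D^*$ and a function $P_1$ with $D^*P_1=1$. These $k$
functions form a basis of the solutions of a constant-coefficient equation of
order $k$ with real characteristic roots. By Rolle's theorem, a nonzero linear
combination of them has at most $k-1$ zeros.

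For $w\in\mathcal W$, solve $D_{k-1}y=w$ with zero initial data. Integration by
parts shows that $y\in\mathcal H$ exactly when $\int_0^TP_\ell w\dd t=0$ for
$2\leq\ell\leq k$, and that in this case
$\int_0^Ty\dd t=\int_0^TP_1w\dd t$. The set
\[
  \mathcal C=\Bigl\{\Bigl(\int_0^TP_\ell w\dd t\Bigr)_{\ell=1}^k:
  w\in\mathcal W\Bigr\}\subseteq\R^k
\]
is compact and convex and contains zero. Hence some $u\in\mathcal U$ maximizes
the integral over $\mathcal U$. Put $w_*=D_{k-1}u$. Its moment vector
$(\int_0^Tu\dd t,0,\ldots,0)$ is not interior to $\mathcal C$. A supporting
hyperplane therefore gives a nonzero
$P\in\operatorname{span}\{P_1,\ldots,P_k\}$ with
\begin{equation}
  \int_0^TP\,(w_*-w)\dd t\geq0\qquad\text{for all }w\in\mathcal W.
  \label{eq:support}
\end{equation}

\emph{Exchange on an interval.}
Fix $w\in\mathcal W$ and a component $I$ of the open set $\{w\neq w_*\}$. The
two functions agree at the endpoints of $I$. Thus the function equal to $w$ on
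$I$ and to $w_*$ elsewhere belongs to $\mathcal W$, and \eqref{eq:support}
gives $\int_IP(w_*-w)\dd t\geq0$. Since $P$ has finitely many zeros, $I$
contains a time at which $P(w_*-w)>0$.

If $w_*-w$ alternated at $k+1$ points, these would lie in distinct components.
Then $P$ would alternate at $k+1$ points and have at least $k$ zeros. We
conclude that
\begin{equation}
  w_*-w\text{ does not alternate at $k+1$ points, for any }w\in\mathcal W.
  \label{eq:alternation}
\end{equation}

\emph{Domination.}
Suppose that $f\in C^1([0,T])$ vanishes at both endpoints and alternates at
$m\geq1$ points. The mean value theorem applied to $\exp(c_\ell t)f(t)$ shows
that $\dot f+c_\ell f$ alternates at $m+1$ points. Let $y\in\mathcal U$. If
$u-y$ took both signs, $k-1$ applications of this fact would make
$D_{k-1}(u-y)$ alternate at $k+1$ points, contrary to
\eqref{eq:alternation}. So $u-y$ has one sign. Its integral is nonnegative,
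and therefore $u\geq y$.

For every unit vector $\nu\in\R^m$, the function $\inner{\nu,Y}$ belongs to
$\mathcal U$. Taking the supremum over $\nu$ gives $u\geq\norm Y$.

Finally, if $\dot u=D_1u$ alternated at three points, then $w_*$ would
alternate at $k+1$ points, contrary to \eqref{eq:alternation} with $w=0$.
Since $u\geq0$ vanishes at both endpoints, it is first nondecreasing and then
nonincreasing.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}}
\label{app:main}

For lifted trajectories $X=(x,y)$ and $X'=(x',y')$ and $\theta\in[0,1]$, define
\begin{equation}
  X_i^\theta=\bigl((1-\theta)x_i+\theta x_i',\ \sqrt{1-\theta}\,y_i,\
  \sqrt\theta\,y_i',\ \sqrt{\theta(1-\theta)}\,(x_i'-x_i)\bigr).
  \label{eq:mixture}
\end{equation}
This is a lifted trajectory because $x_i'-x_i\in\mathcal H^d$. Expanding the
inner products shows that its Gram data are
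$(1-\theta)(x,\Gamma)+\theta(x',\Gamma')$. Thus $\mathcal K$ is convex.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (H1), $Y_i\in\mathcal H^{1+m}$, so the fold is defined, belongs to
$\mathcal X$, and is layered. For $\ell\in\{k-1,k\}$ with $\ell\geq1$, the
operator $D_\ell$ annihilates constants. Hence \eqref{eq:envelope} gives
\[
  \norm{D_\ell\widetilde x_i}^2
  =\norm{D_\ell p_i}^2+\abs{D_\ell u_i}^2
  \leq\norm{D_\ell p_i}^2+\norm{D_\ell Y_i}^2
  =\norm{D_\ell X_i}^2.
\]
By (H3), $J[\widetilde x]\leq J[X]$. For $(i,j)\in\mathcal E$, (H2) and the
triangle inequality give
\begin{equation}
  \widetilde z_i-\widetilde z_j
  =\zeta_i-\zeta_j+u_i+u_j
  \geq\zeta_i-\zeta_j+\norm{Y_i}+\norm{Y_j}
  \geq\norm{(z_i-z_j,\,y_i-y_j)}.
  \label{eq:gap}
\end{equation}
The horizontal difference is unchanged, so the distance does not decrease.
Every trajectory is also a lifted trajectory, and the remaining assertions
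follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The two displacements span a proper subspace of $\R^d$. A unit vector $e$
orthogonal to it satisfies (H1). Label the robots so that
$\zeta_1\geq\zeta_2$ to obtain (H2).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:certificate}}

For $x,x'\in\mathcal X$, let $x^\theta$ be the fold of \eqref{eq:mixture} with
$y=y'=0$. We call it the \emph{folded mixture} of $x$ and $x'$ with weight
$\theta$.

\begin{lemma}[Folded mixtures]\label{lem:mixture}
We have $J[x^\theta]\leq(1-\theta)J[x]+\theta J[x']$. For every pair in
$\mathcal E$ and every time,
\begin{equation}
  \norm{r^\theta}^2\geq(1-\theta)\norm r^2+\theta\norm{r'}^2,\qquad
  Z^\theta\geq\sqrt{(1-\theta)Z^2+\theta Z'^2}.
  \label{eq:mix-distance}
\end{equation}
At a time with $\norm r,\norm{r'}\leq M$,
\begin{align}
  \inner{r,r^\theta-r}&\geq-3\theta M^2
  &&\text{if }Z\geq0,\label{eq:mix-first}\\
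  \inner{r,r^\theta-r}&\geq\frac\theta2\bigl(\norm{r'}^2-\norm r^2\bigr)
  -\frac{15M^4}{Z^2}\theta^2
  &&\text{if }Z>0.\label{eq:mix-second}
\end{align}
\end{lemma}

\begin{proof}
The cost bound follows from convexity in the Gram data and
Theorem~\ref{thm:main}. Let $b,b'$ be the horizontal parts of $r,r'$, and set
\[
  W=\bigl((1-\theta)Z^2+\theta Z'^2+\theta(1-\theta)\norm{b'-b}^2\bigr)^{1/2},
  \qquad \hat r=b+\theta(b'-b)+We.
\]
Then $\norm{\hat r}^2=(1-\theta)\norm r^2+\theta\norm{r'}^2$. The vectors
$\hat r$ and $r^\theta$ have the same horizontal part, and $Z^\theta\geq W$ by
\eqref{eq:gap}. This proves \eqref{eq:mix-distance}. It also gives
$\inner{r,r^\theta}\geq\inner{r,\hat r}$ when $Z\geq0$. Since
$W\geq(1-\theta)Z$ and $\norm{b'-b}\leq2M$, inequality \eqref{eq:mix-first}
follows.

If $Z>0$, then $\abs{W-Z}\leq\abs{W^2-Z^2}/Z\leq5\theta M^2/Z$. Using
$Z\leq M$, we obtain $\norm{\hat r-r}^2\leq29\theta^2M^4/Z^2$. The identity
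$2\inner{r,\hat r-r}=\norm{\hat r}^2-\norm r^2-\norm{\hat r-r}^2$ now gives
\eqref{eq:mix-second}.
\end{proof}

We record a consequence. If $\norm r\geq R$, then
\begin{equation}
  \norm r^2-R\norm r\geq\tfrac12\bigl(\norm r^2-R^2\bigr)\geq0.
  \label{eq:slack}
\end{equation}
If in addition $\norm{r'}^2\geq R^2+\eta$ and $Z>0$, then
\eqref{eq:mix-second} yields
\begin{equation}
  \inner{r,r^\theta}-R\norm r\geq\frac{\theta\eta}2-\frac{15M^4}{Z^2}\theta^2.
  \label{eq:linearized}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Let $x'$ be feasible. On the compact set $\operatorname{supp}(\mu_{ij})$ we
have $\norm{r'}\geq R=\norm r$, and $Z$ has a positive lower bound.
Stationarity and Lemma~\ref{lem:mixture} give a constant $C$ such that
\[
  \theta\bigl(J[x']-J[x]\bigr)\geq J[x^\theta]-J[x]
  \geq\sum_{(i,j)\in\mathcal E}\int_0^T
  \inner{r_{ij},r^\theta_{ij}-r_{ij}}\dd\mu_{ij}
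  \geq-C\theta^2.
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ proves $J[x']\geq J[x]$.

Now let $\delta>0$. A layered trajectory has $Z_{ij}\geq\delta$, so the first
part applies whenever it is stationary. Conversely, let $x$ be a layered
global minimizer. The linear constraints
$\inner{r_{ij},q_i-q_j}\geq R_{ij}\norm{r_{ij}}$ imply separation by the
Cauchy--Schwarz inequality, and $x$ satisfies them. Thus $x$ minimizes $J$
subject to them.

Take a strictly separated feasible $x'$. By \eqref{eq:linearized}, the folded
mixture with small positive weight has finite cost and satisfies these linear
constraints strictly. This is Slater's condition in
$C([0,T];\R^{\mathcal E})$. The multiplier theorem for convex programs
\cite[Section~8.3, Theorem~1]{luenberger} then provides finite nonnegative
measures $\mu_{ij}$ for which $x$ minimizes \eqref{eq:stationary}.
Complementarity confines them to the times with
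$\norm{r_{ij}}^2=R_{ij}\norm{r_{ij}}$. Hence $x$ is stationary.
\end{proof}

\subsubsection{Proofs of Corollary~\ref{cor:fleets} and Proposition~\ref{prop:sharp}}

We use standard facts about the squared-acceleration cost with $T=1$; see
\cite{kamm}. The unconstrained minimizer $\bar x$ is cubic, and
\[
  J[\bar x+h]=J[\bar x]+\frac12\sum_i\norm{\ddot h_i}_{L^2}^2
\]
for $h_i$ with components in $\mathcal H$. We call the last term the
\emph{excess}. The clamped Green kernel has diagonal $t^3(1-t)^3/3$, so
\begin{equation}
  192\norm{h_i(t)}^2\leq\norm{\ddot h_i}_{L^2}^2.
  \label{eq:evaluation}
\end{equation}
Equality holds at $t=\frac12$ for a function $\chi\in\mathcal H$ with
$\chi(\frac12)=1$.

\begin{proof}[Proof of Corollary~\ref{cor:fleets}]
In (a), every trajectory of finite cost satisfies the omitted constraints.

For (b), rescale to $T=1$. Consider the auxiliary problem in which the
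constraints of $\mathcal E$ are imposed only on $[\frac14,\frac34]$. It is
feasible, by opposite vertical displacements of the two teams, and the direct
method gives a minimizer. Let $x=\bar x+h$ be any minimizer. The function
$\phi(t)=\frac{256}9t^2(1-t)^2$ is at least one on $[\frac14,\frac34]$, and
$\norm{\ddot\phi}_{L^2}^2=\frac45(\frac{256}9)^2<768$.

Fix $i$. Lift robot $i$ to $(\bar x_i,R\phi)$ and every other robot $j$ to
$(x_j,0)$. This lifted trajectory satisfies the auxiliary constraints, and by
Theorem~\ref{thm:main} so does its fold. Minimality of $x$ gives
$\norm{\ddot h_i}_{L^2}\leq R\norm{\ddot\phi}_{L^2}$. By
\eqref{eq:evaluation}, $\norm{h_i(t)}<2R$ for all $i$ and $t$.

Whenever two unconstrained motions are at least $5R$ apart, the corresponding
robots are therefore more than $R$ apart. All other pairs and times are
covered by the auxiliary constraints. Thus every auxiliary minimizer separates
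all pairs at all times. The feasible set of \eqref{eq:problem} lies between
those of the all-pairs problem and the auxiliary problem, so the three
problems have the same minimizers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take all separation distances equal to one.

\emph{Part (a).}
Let $T=1$, and number a shortest odd cycle by $1,\ldots,n$. It has no chords.
With cyclic indices, define
\[
  m_q=\min\Bigl\{\sum_{\ell=1}^n\norm{y_\ell}^2:\ y_\ell\in\R^q,\
  \norm{y_{\ell+1}-y_\ell}\geq1\Bigr\}.
\]
The largest eigenvalue of the cycle Laplacian is $\lambda=4\cos^2(\pi/2n)$.
Its real eigenvectors are $\operatorname{Re}(A\omega^\ell)$, with
$A\in\mathbb C$ and $\omega=\exp(\mathrm i\pi(n-1)/n)$. Hence
$m_q\geq n/\lambda$, and $y_\ell=\omega^\ell/\sqrt\lambda$ attains this bound
for $q=2$. Equality for $q=1$ would require
$\abs{\operatorname{Re}(B\omega^\ell)}=1$ for some $B$ and all $\ell$. Then
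$\operatorname{Re}(B^2\omega^{2\ell})$ would be constant. Since $\omega^2$ is a
primitive $n$th root of unity and $n\geq3$, this forces $B=0$, a
contradiction. Thus $m_2<m_1$. Fix $\rho>1$ with $\rho^2m_2<m_1$.

Take $e=e_2$. Move robot $\ell\leq n$ from $-\ell Le_1$ to $\ell Le_1$, and let
robot $\ell>n$ start and end at $2\ell Le_1$. In two additional dimensions,
give robot $\ell\leq n$ the displacement
$\rho\chi(t)\omega^\ell/\sqrt\lambda$. Adjacent robots on the cycle are
separated wherever $\rho\chi\geq1$, which includes a fixed neighborhood of
$\frac12$. Outside that neighborhood their horizontal distance grows linearly
in $L$. For large $L$ this lifted trajectory is therefore feasible, and its
excess is $96\rho^2m_2$.

Consider a feasible planar trajectory with excess at most $96m_1$. Its
corrections $h_\ell$ are bounded in $C^1$, independently of $L$. Adjacent
robots exchange their horizontal order, so their horizontal positions agree at
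some time $\frac12+O(1/L)$. Their heights then differ by at least one.
Consequently their heights at time $\frac12$ differ by at least $1-O(1/L)$. By
\eqref{eq:evaluation} the excess is at least $96m_1-O(1/L)$, which exceeds
$96\rho^2m_2$ for large $L$.

\emph{Part (b).}
Use the time interval $[-1,1]$. Robot $i\in\{1,2\}$ moves from $-5e_i$ to
$5e_i$ with squared speed at most $25+\frac13$. The position $(\xi_1,\xi_2)$ of
robot~1 at time zero must satisfy
$(5+\abs{\xi_1})^2+\xi_2^2\leq25+\frac13$. Hence $\abs{\xi_1}\leq\frac1{30}$
and $\abs{\xi_2}\leq1/\sqrt3$. The same holds for robot~2 with the coordinates
exchanged. Their distance is at most $\sqrt2(\frac1{30}+1/\sqrt3)<1$, so the
planar problem is infeasible.

With $\eta^2=\frac3{10}$, the lifted motions
$X_i(t)=\bigl(5te_i,\,(-1)^i\eta(1-\abs t)\bigr)$ have squared speed
$25+\frac3{10}$ and squared distance
$50t^2+\frac65(1-\abs t)^2\geq\frac{75}{64}$. Compose both with a smooth
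increasing time change that fixes $-1$, $0$, and $1$, has zero derivative at
these times, and has derivative at most $1+10^{-4}$. The result is a feasible
lifted rest-to-rest trajectory of class $H^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sdp}}

\begin{proof}
The velocities are piecewise linear, so speed limits at the nodes hold at all
times. Every feasible trajectory of the restricted problem gives a feasible
point of the program with the same cost, by taking $G=V^{\mathsf T}V$.

Conversely, let $(V,G)$ be feasible and factor
$G-V^{\mathsf T}V=B^{\mathsf T}B$. The substituted expression in
\eqref{eq:sdp} equals $\norm{V\alpha+\beta}^2+\norm{B\alpha}^2$. Use the
columns of $B$ as interior node velocities of additional coordinates, with zero
initial position and zero endpoint velocities. The terminal conditions force
both terms to vanish, so these coordinates return to zero and the physical
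ones reach their goals. We obtain a feasible lifted trajectory with piecewise
constant acceleration, whose cost is at most the objective value. By the proof
of Theorem~\ref{thm:main}, it suffices to find, for each $Y=Y_i$, a function
$u\in\mathcal H$ with piecewise constant acceleration that satisfies
\eqref{eq:envelope}, the speed bound being needed only at the nodes.

Let $t_0,\ldots,t_n$ be the nodes, and set $\rho_\ell=\norm{\dot Y(t_\ell)}$ and
$S_\ell=\sum_{h<\ell}\norm{\dot Y(t_{h+1})-\dot Y(t_h)}$. Define
\begin{equation}
  w_\ell=\max\bigl\{-\rho_\ell,\ \min\{\rho_\ell,\ \sigma-S_\ell\}\bigr\},
  \label{eq:clip}
\end{equation}
where $\sigma$ is chosen, by the intermediate value theorem, so that
$\sum_\ell w_\ell=0$. Let $\dot u$ interpolate the $w_\ell$ linearly, with
$u(0)=0$. Since $w_0=w_n=0$, we have $u\in\mathcal H$. Moreover,
$\abs{w_\ell}\leq\rho_\ell$ and
\[
  \abs{w_{\ell+1}-w_\ell}
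  \leq\max\{\abs{\rho_{\ell+1}-\rho_\ell},\,S_{\ell+1}-S_\ell\}
  =S_{\ell+1}-S_\ell,
\]
so $\abs{\ddot u}\leq\norm{\ddot Y}$.

Let $y=\inner{\nu,Y}$ for a unit vector $\nu$. The sequence
$\sigma-S_\ell-\dot y(t_\ell)$ is nonincreasing, and
$\abs{\dot y(t_\ell)}\leq\rho_\ell$. Hence $w_\ell-\dot y(t_\ell)$ is first
nonnegative and then nonpositive. The same holds for its linear interpolant
$\dot u-\dot y$. Since $u-y$ vanishes at both endpoints, it is nonnegative.
Thus $u\geq\norm Y$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:scp}}

\begin{proof}
The functional $J$ is convex and lower semicontinuous, hence weakly lower
semicontinuous. Weak convergence in $H^k$ implies uniform convergence.
Therefore \eqref{eq:problem} has a minimizer $x^*$, and so does every
subproblem that admits a point of finite cost.

Suppose that $x^n$ is feasible and layered, with
$Z^n\geq\sqrt\varepsilon Z^0$. Then it satisfies the constraints of its own
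subproblem. A minimizer of that subproblem is feasible for \eqref{eq:problem}
by the Cauchy--Schwarz inequality. Folding preserves the horizontal motion
and, by \eqref{eq:gap}, does not decrease any $Z_{ij}$. Since $Z^n\geq0$, the
fold also solves the subproblem. For the strictly convex effort, it must
coincide with the original minimizer. By induction, all iterates are feasible
and layered, satisfy $Z^n\geq\sqrt\varepsilon Z^0$, and have nonincreasing
cost.

For $\lambda\in(0,1]$, let $x'$ be the folded mixture of $x^*$ and $x^0$ with
weight $\lambda$. Lemma~\ref{lem:mixture} gives
\begin{equation}
  J[x']\leq J^*+\lambda g_0,\qquad
  \norm{r'}^2\geq R^2+\lambda\gamma,\qquad
  Z'\geq\sqrt\lambda\,Z^0.
  \label{eq:target}
\end{equation}
In particular, $\norm{r'}\leq M$. Let $x^\theta$ be the folded mixture of $x^n$
and $x'$. Whenever it satisfies the constraints of the $n$th subproblem,
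\begin{equation}
  g_{n+1}\leq(1-\theta)g_n+\theta\lambda g_0.
  \label{eq:recursion}
\end{equation}

\emph{Part (a).}
We may assume $g_n>0$. Take $\lambda=g_n/(2g_0)$ and
$\theta=\lambda\gamma\delta^2/(30M^4)$. Then $\theta\leq1$, because
$\gamma\leq M^2$ and $\delta\leq M$. Since $Z^n\geq\delta$, inequality
\eqref{eq:linearized} with $\eta=\lambda\gamma$ shows that $x^\theta$ satisfies
the constraints. Thus \eqref{eq:recursion} gives
$g_{n+1}\leq g_n-\kappa g_n^2/g_0$. Either $g_{n+1}=0$ or
$1/g_{n+1}\geq1/g_n+\kappa/g_0$, and the bound follows.

\emph{Part (b).}
The trajectories of cost at most $J[x^0]$ are equicontinuous and share their
endpoints. Hence there is $\tau\in(0,T/2)$ such that all of them satisfy
$\norm r^2\geq R^2+\gamma/2$ outside $[\tau,T-\tau]$. Let $\delta_0>0$ be the
minimum of the functions $Z^0_{ij}$ on this interval. Take
\[
  \lambda=\varepsilon,\qquad
  \kappa'=\frac{\gamma\delta_0^2}{30M^4},\qquad
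  \theta=\kappa'\varepsilon^2.
\]
On $[\tau,T-\tau]$ we have $(Z^n)^2\geq\varepsilon\delta_0^2$, so
\eqref{eq:linearized} gives the linearized constraint. At the other times,
\eqref{eq:mix-first} and \eqref{eq:slack} give
\[
  \inner{r^n,r^\theta}-R\norm{r^n}\geq\frac\gamma4-3\theta M^2\geq0.
\]
Finally, \eqref{eq:mix-distance} and \eqref{eq:target} give
$Z^\theta\geq\sqrt\varepsilon Z^0$. Thus \eqref{eq:recursion} holds for every
$n$, and $g_n\leq\varepsilon g_0+(1-\theta)^ng_0$.
\end{proof}

\end{document}
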